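# Signed Junction Trees for Linear Codes and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pakzad and Anantharam construct junction trees by "lifting" a measure space, and allow the new atoms to have negative measure. For a linear block code, their construction returns the minimal trellis. We ask whether negative atoms can do better, and characterize the best exponent that a lifted junction tree can achieve for each linear code. Let $\omega$ be the exponent of matrix multiplication. Over a fixed field $\mathbb F_q$ and on a memoryless channel, the exact symbol posteriors of every linear code of length $n$ and rate $R$ can be computed in $O(q^{(E(R)+\epsilon)n})$ arithmetic operations for each $\epsilon>0$, where $E(R)=\min\{\rho,\frac13+(\omega-2)(\rho-\frac13)\}$ and $\rho=\min\{R,1-R\}$. This improves the trellis exponent $\rho$ when $\frac13<R<\frac23$, and gives $O(2^{0.396n})$ for all binary linear codes. For almost all linear codes, no lifted junction tree has an exponent below $E(R)$, and no nonnegative one has an exponent below $\rho$. For the binary Reed–Muller code $\mathrm{RM}(r,m)$, the best exponent of a lifted junction tree is exactly $\binom{m-1}{r}$.**

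***Index Terms*—Generalized distributive law (GDL), junction tree, matrix multiplication, Reed–Muller codes, signed measures, symbolwise decoding, trellis complexity.**

## I. Introduction

Exact computation of the posterior probabilities of code symbols is a standard application of the generalized distributive law (GDL) [2]. For an $[n,k]$ linear code over $\mathbb F_q$, it takes $q^{\min\{k,n-k\}}$ operations up to a polynomial factor, using a trellis [3], [4] or a sum over the code or its dual [5]. This exponent dates from the 1970s. Realizations on general trees were introduced later [6]–[8], but for maximum distance separable (MDS) codes and Reed–Muller codes they have no smaller constraint dimension than the best trellis [9].

Pakzad and Anantharam [1] gave a version of the GDL in which the nodes of a junction tree are σ-fields on a space with a *signed* measure. The required independencies are created by splitting atoms, an operation they call lifting. They showed that lifting a linear code along a chain recovers its minimal trellis. That trellis has no negative atoms. It is natural to ask whether negative atoms are of any use for linear codes and, if so, how much they can save. The following example suggests that they are useful.

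*Example 1:* Let $C$ be a binary $[6t,3t]$ code, and let $X_1,\ldots,X_{6t}$ be real functions on $\mathbb F_2$. We wish to compute

$$Z=\sum_{c\in C}\prod_i X_i(c_i).$$

Divide the coordinates into three blocks of length $2t$. The subcode $D_j$ that vanishes on block $j$ has dimension at least $t$. Suppose that $C=D_1\oplus D_2\oplus D_3$, and write $c=y_1+y_2+y_3$ accordingly. The product of the $X_i(c_i)$ over the first block depends only on $y_2$ and $y_3$, and similarly for the other blocks. Hence

$$Z=\sum_{y_1,y_2,y_3}A_1(y_2,y_3)A_2(y_3,y_1)A_3(y_1,y_2)=\operatorname{tr}(A_1A_2A_3)$$

for three $2^t\times2^t$ matrices. The trellis bound is $8^t$, whereas Strassen's algorithm [10] needs $O(7^t)$ operations. Its products will play the role of atoms at a node of degree three, and its subtractions will give rise to negative measure. □

We show that, for linear codes, fast matrix multiplication and the Fourier transform account for the entire saving in the exponent. We attach to each code a number $w(C)$, its *signed width*, and prove the following.

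1. Every lifted junction tree for $C$ has a node with at least $q^{w(C)}$ atoms. For every $\epsilon>0$, there is one of total size $O_\epsilon(n\,q^{(1+\epsilon)w(C)+1})$ (Theorems 5 and 7).

2. Put $\nu=\min\{k,n-k\}$ and
$$W(n,k):=\min\Big\{\nu,\ \frac n3+(\omega-2)\Big(\nu-\frac n3\Big)\Big\}=nE(k/n).\tag{1}$$
Every $[n,k]$ linear code has $w(C)\le W(n,k)+1$. All but an exponentially small fraction have $w(C)\ge W(n,k)-6\sqrt n$, and need $q^{\nu-6\sqrt n}$ atoms if the measure is nonnegative (Theorems 8 and 9).

3. The code $\mathrm{RM}(r,m)$, with $m\ge2$ and $0\le r<m$, has signed width $\binom{m-1}{r}$. A Reed–Solomon code evaluated on the $n$th roots of unity, with $3\mid n$, has signed width $\min\{\nu,n/3\}$. Fourier transforms suffice in both cases (Theorems 10 and 11).

At rate one half, (1) equals $\omega n/6$. The bound $\omega<2.372$ of [11] thus gives an exact decoder with $O(2^{0.396n})$ operations for every binary linear code. The bound $\omega\le9/4$ announced in [12] would give $O(2^{(3/8+\epsilon)n})$; nothing below depends on it.

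We know of no earlier exact symbolwise decoder for arbitrary linear codes and arbitrary likelihoods whose exponent is below $\nu$. Information-set methods have smaller exponents [13], but they search for a nearest codeword and do not compute posteriors. The maximum-likelihood method of [14] saves a polynomial factor over enumeration.

The use of matrix multiplication after a three-way split is due to Williams [15] for constraints on pairs of variables, and to Dorn [16] for branch decompositions of graphs; see [17] for the Ising model. Austrin, Kaski, and Kubjas [18] study such algorithms as tensor networks. They prove lower bounds from matrix ranks across the edges of a tree, a method which for codes stops at the exponent $n/3$. Cheng and Pan [19] decode on rank decompositions, at a cost of $4^b$ per node for width $b$. De Colnet *et al.* [20] show that a sufficiently fast black-box join on rank decompositions would force $\omega=2$. Our lower bounds concern individual codes and all of their lifted junction trees. They are not lower bounds for unrestricted algorithms.

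The paper is arranged as follows. Section II reviews lifted junction trees, and Section III collects facts about tensors and state spaces. Section IV introduces the signed width and proves the lower bound. Section V gives the matching construction. Section VI treats worst-case and random codes, and Section VII treats the two algebraic families. Section VIII concludes.

## II. Lifted Junction Trees

Throughout, $\mathbb F=\mathbb F_q$, and $C\subseteq\mathbb F^n$ is a linear code of dimension $k$ and length $n\ge3$. Given real functions $X_1,\ldots,X_n$ on $\mathbb F$, the decoding problem is to compute

$$\beta_i(b):=\sum_{c\in C:\,c_i=b}\ \prod_{j=1}^nX_j(c_j),\qquad 1\le i\le n,\ b\in\mathbb F.\tag{2}$$

When the $X_j$ are the likelihoods of a memoryless channel and the codewords are equiprobable, these are the unnormalized posteriors. We count exact arithmetic operations on real numbers.

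Let $\mu'$ be a signed measure on a finite set. As in [1], σ-fields $\mathcal F$ and $\mathcal G$ are *conditionally independent* given $\mathcal H$ if, for all $A\in\mathcal F$, $B\in\mathcal G$, and every atom $\alpha$ of $\mathcal H$,

$$\mu'(A\cap B\cap\alpha)\,\mu'(\alpha)=\mu'(A\cap\alpha)\,\mu'(B\cap\alpha),$$

and moreover $\mu'(A\cap B\cap\alpha)=0$ whenever $\mu'(\alpha)=0$.

*Definition 1:* A *lifted junction tree* for $C$ consists of a finite set $\Omega'$ with a real signed measure $\mu'$, a map $f:\Omega'\to\mathbb F^n$, a tree whose nodes include $1,\ldots,n$, and a σ-field $\mathcal F_v$ on $\Omega'$ for each node $v$. We require the following.

- $\mu'(f^{-1}(x))=1_C(x)$ for all $x\in\mathbb F^n$.
- The $i$th coordinate of $f$ is $\mathcal F_i$-measurable.
- If a node $v$ separates two sets of nodes, the σ-fields generated by those sets are conditionally independent given $\mathcal F_v$.

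Its *size* is the total number of atoms, plus the number of pairs of atoms at adjacent nodes whose intersection has nonzero measure. □

In the language of [1], this is a junction tree on a lifting of the space $(\mathbb F^n,1_C)$, equipped with its $n$ coordinate σ-fields and any number of trivial σ-fields. The parity checks are placed in the measure, as proposed in [1, Sec. IV]. On a tree of degree at most three, the message-passing algorithm of [1] computes (2) in a number of operations linear in the size [1, Sec. VI-B].

## III. Preliminaries

### A. Tensors

A *tensor* is a complex function on a product of three finite sets. Its *rank* is the least number of products of three one-variable functions that sum to it. A *restriction* of a tensor is obtained by applying a linear map in each argument, and has no larger rank. The *asymptotic rank* is

$$\operatorname{arank}(M):=\lim_{N\to\infty}\operatorname{rank}(M^{\otimes N})^{1/N}\le\operatorname{rank}(M).$$

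We write $\langle D\rangle$ for the indicator of the diagonal in $\{1,\ldots,D\}^3$. The matrix multiplication tensor $\langle N_1,N_2,N_3\rangle$ is the indicator of the triples

$$\big((y_2,y_3),(y_3,y_1),(y_1,y_2)\big),\qquad 1\le y_j\le N_j.$$

For real $a_j\ge0$, let

$$\omega(a_1,a_2,a_3):=\lim_{N\to\infty}\log_N\operatorname{rank}\big\langle\lceil N^{a_1}\rceil,\lceil N^{a_2}\rceil,\lceil N^{a_3}\rceil\big\rangle,$$

so that $\omega=\omega(1,1,1)\in[2,3)$. This function is symmetric, nondecreasing, homogeneous of degree one, and subadditive [21]. With $a=a_1+a_2+a_3$ and $a_{\min}=\min_ja_j$, it lies between $a-a_{\min}$ and $a$. Consequently,

$$\max\{a-a_{\min},\ \omega a/3\}\le\omega(a_1,a_2,a_3)\le a-(3-\omega)a_{\min}.\tag{3}$$

The bound $\omega a/3$ comes from adding the three cyclic shifts of the argument. The upper bound comes from splitting off $(a_{\min},a_{\min},a_{\min})$.

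The next lemma puts arguments of Schönhage [22] and Yates [23] in the form we need.

*Lemma 1:* Let $M=\langle N_1,N_2,N_3\rangle$.

a) For every $D\ge1$, $\operatorname{arank}(\langle D\rangle\otimes M)=D\operatorname{arank}(M)$.

b) For every $\epsilon>0$, there is a decomposition

$$M(\eta_1,\eta_2,\eta_3)=\sum_\ell U_1(\ell,\eta_1)U_2(\ell,\eta_2)U_3(\ell,\eta_3)\tag{4}$$

in which each $U_j$ is a product of matrices having $O_\epsilon(\operatorname{arank}(M)^{1+\epsilon})$ rows, columns, and nonzero entries in total.

*Proof:* See Appendix A. □

Here and below, the constant in $O_\epsilon$ depends only on $\epsilon$.

### B. State Spaces

For a set $I$ of coordinates, let $C_I$ be the subcode supported in $I$, and let $P_I$ be the projection of $C$ onto $I$. Let $V_I$ be the span of the columns indexed by $I$ in a matrix whose rows span $C$. Put $\operatorname{rk}(I)=\dim P_I=\dim V_I$. The *state space* of $I$, and its dimension, are

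$$\Sigma_I=\Sigma_{I^c}:=C/(C_I\oplus C_{I^c}),$$

$$s(I):=\operatorname{rk}(I)-\dim C_I=\operatorname{rk}(I)+\operatorname{rk}(I^c)-k.$$

The state of a codeword in $\Sigma_I$ depends only on its restriction to $I$. It therefore defines a surjection $\sigma_I:P_I\to\Sigma_I$.

A *split* is a partition $\pi=(I_1,I_2,I_3)$ of the coordinates. Its *local code* $L$ is the image of $C$ in $\Sigma_{I_1}\times\Sigma_{I_2}\times\Sigma_{I_3}$. A codeword with two zero states lies in $C_{I_1}\oplus C_{I_2}\oplus C_{I_3}$, so its third state is zero too. Thus any two components of a word of $L$ determine the third, and

$$\kappa(\pi):=\dim L=k-\sum_j\dim C_{I_j}.$$

The following facts underlie the minimal tree realizations of [6], [8].

*Lemma 2:*

a) Given a partition of the coordinates, $x\in C$ iff $x_I\in P_I$ for each part $I$ and the states $\sigma_I(x_I)$ are those of a single codeword.

b) Given a split, $x_{I_1\cup I_2}$ lies in $P_{I_1\cup I_2}$ and has state $\sigma$ iff $x_{I_1}\in P_{I_1}$, $x_{I_2}\in P_{I_2}$, and $(\sigma_{I_1}(x_{I_1}),\sigma_{I_2}(x_{I_2}),\sigma)\in L$.

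*Proof:* Necessity is clear. Suppose that $x_I\in P_I$ has the same state as $c\in C$. Then adding a word of $C_I$ to $c$ replaces $c_I$ by $x_I$. This changes neither the other coordinates of $c$ nor its state at any set disjoint from $I$. Making this replacement for one part after another proves sufficiency in both statements. □

## IV. The Signed Width of a Code

### A. The Tensor of a Split

A split makes $1_C$ a tensor, with arguments $x_{I_1},x_{I_2},x_{I_3}$. Define

$$w(\pi):=\log_q\operatorname{arank}(1_C),$$

$$\tau(\pi):=\sum_j\operatorname{rk}(I_j)-k-\dim(V_{I_1}\cap V_{I_2}\cap V_{I_3}).\tag{5}$$

Note that $\tau$ is unchanged by an invertible linear change of coordinates within each $I_j$, and is additive over direct sums of split codes.

We first bring $L$ to a normal form. This is a case of the classical decomposition of three subspaces; an analogue for stabilizer states appears in [24].

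*Lemma 3:* There are integers $a_1,a_2,a_3,g,h\ge0$ and bases of the three state spaces in which $L$ consists of all triples

$$\big((y_2,y_3,z,p_1),\ (y_3,y_1,z,p_2),\ (y_1,y_2,z,p_3)\big)$$

with $y_j\in\mathbb F^{a_j}$, $z\in\mathbb F^g$, $p_j\in\mathbb F^h$, and $p_1+p_2+p_3=0$. Further,

$$\tau=a_1+a_2+a_3+g+h,\qquad s(I_j)=\tau-a_j,\qquad\kappa=\tau+h.\tag{6}$$

*Proof:* Let $K_j\subseteq L$ consist of the words whose $j$th component is zero. Then $\Sigma_{I_j}\cong L/K_j$, and the $K_j$ have pairwise zero intersections.

Choose a basis $(u_{1i},u_{2i},u_{3i})$, $1\le i\le h$, of the space of triples in $K_1\times K_2\times K_3$ with sum zero. Such a triple vanishes if one of its entries does. Hence, for each $j$, the vectors $u_{ji}$ are independent. Extend them to a basis of $K_j$ by a set $B_j$ of $a_j$ vectors, and put $a=a_1+a_2+a_3$.

The space $K_1+K_2+K_3$ has dimension $(a+3h)-h$. It is spanned by $B_1,B_2,B_3$ and the vectors $u_{1i},u_{2i}$, which therefore form a basis. Extend this to a basis of $L$ by $g$ further vectors.

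Write the coordinates of a word as $y_j$ on $B_j$, as $b_1$ on the $u_{1i}$, as $b_2$ on the $u_{2i}$, and as $z$ on the last $g$ vectors. The three maps to

$$(y_2,y_3,z,b_2),\qquad(y_3,y_1,z,-b_1),\qquad(y_1,y_2,z,b_1-b_2)$$

are surjective and have kernels $K_1,K_2,K_3$. This proves the normal form, and gives $\kappa=a+g+2h$ and $s(I_j)=a-a_j+g+h$.

The preimage of $K_1+K_2+K_3$ in $C$ is $\sum_jC_{I_j^c}$. Viewing columns as linear functionals on $C$, the subcode $C_{I_j^c}$ is the annihilator of $V_{I_j}$. Thus $g=\dim\bigcap_jV_{I_j}$. Finally,

$$\sum_j\operatorname{rk}(I_j)-k=\sum_js(I_j)-\kappa=a+2g+h,$$

and (6) follows. □

In particular, (5) and (6) imply

$$\tau(\pi)\le\min\{k,\ n-k,\ |I_1|+|I_2|\}.\tag{7}$$

*Lemma 4:* We have

$$w(\pi)=g+h+\omega(a_1,a_2,a_3).\tag{8}$$

If $s_{\max}$ and $\bar s$ are the maximum and the mean of the $s(I_j)$, then $s_{\max}\le w(\pi)\le\tau$ and

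$$(3-\omega)\bar s+(\omega-2)\tau\le w(\pi)\le(3-\omega)s_{\max}+(\omega-2)\tau.\tag{9}$$

Moreover, $w(\pi)$ is the same for $C$ and $C^\perp$.

*Proof:* By Lemma 2a), $1_C$ is a restriction of $1_L$. Choosing one representative for each state shows that $1_L$ is a restriction of $1_C$.

Let $\chi$ be a nontrivial additive character of $\mathbb F$, and let $M=\langle q^{a_1},q^{a_2},q^{a_3}\rangle$. Write the $j$th state as $(\eta_j,z_j,p_j)$, where $\eta_j$ collects its two $y$-components. Then

$$1_L=q^{-h}M(\eta_1,\eta_2,\eta_3)\sum_{z\in\mathbb F^g}\sum_{\xi\in\mathbb F^h}\prod_{j=1}^3 1(z_j=z)\,\chi(\xi\cdot p_j).\tag{10}$$

Since the Fourier matrix is invertible, $1_L$ is isomorphic to $\langle q^{g+h}\rangle\otimes M$. Lemma 1a) now gives (8). The inequalities follow from (3), because $a_{\min}=\tau-s_{\max}$ and $a/3=\tau-\bar s$.

Finally, the Fourier transform in each of the three arguments takes $1_C$ to a nonzero multiple of $1_{C^\perp}$. □

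### B. A Lower Bound for All Liftings

A *cubic tree* has leaves $1,\ldots,n$ and $n-2$ internal vertices of degree three. Deleting an internal vertex determines a split. Every cubic tree has a *balanced* split, meaning one whose parts have size at most $n/2$ (see, e.g., [9, Prop. 2]).

*Definition 2:* The *signed width* of $C$ is

$$w(C):=\min_T\max_{\pi\in T}w(\pi),$$

where $T$ ranges over cubic trees and $\pi$ over their splits. Likewise, $\kappa(C):=\min_T\max_{\pi\in T}\kappa(\pi)$. □

When positive, $\kappa(C)$ is the treewidth of the code in the sense of [8], [9].

*Theorem 5:* Every lifted junction tree for $C$ has a node with at least $q^{w(C)}$ atoms. If its measure is nonnegative, it has a node with at least $q^{\kappa(C)}$ atoms.

*Proof:* Attach a new leaf to each of the nodes $1,\ldots,n$, and take the smallest subtree containing these leaves. Expand every node of degree above three into nodes of degree three, and suppress the nodes of degree two. The result is a cubic tree $T$.

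Each split $\pi$ of $T$ arises from a node $v$ of the original tree. The coordinates in any one branch at $v$ lie in a single part of $\pi$. If $v$ itself carries a coordinate, that coordinate is constant on each atom of $\mathcal F_v$.

For $x\in\mathbb F^n$, let $E_j$ be the event that $f$ agrees with $x$ on $I_j$. Apply conditional independence given $\mathcal F_v$ to $E_1$ and $E_2\cap E_3$, and then to $E_2$ and $E_3$. Atoms of measure zero contribute nothing, so

$$1_C(x)=\sum_{\alpha:\ \mu'(\alpha)\ne0}\frac{\mu'(E_1\cap\alpha)\,\mu'(E_2\cap\alpha)\,\mu'(E_3\cap\alpha)}{\mu'(\alpha)^2},\tag{11}$$

where $\alpha$ ranges over atoms of $\mathcal F_v$. Each term has rank at most one. Hence $\mathcal F_v$ has at least $q^{w(\pi)}$ atoms.

If $\mu'\ge0$, the support of each term in (11) is a product set contained in $C$. Its image is a product set contained in $L$. That image has at most one point, since two components of a word of $L$ determine the third. The images cover $L$, so $\mathcal F_v$ has at least $q^{\kappa(\pi)}$ atoms.

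Maximizing over the splits of $T$ proves both claims. □

*Remark:* The second argument also applies to a signed measure if $f(\Omega')\subseteq C$. In [1, Example 7] the sample space is $C$ itself, so no lifting of that space can improve on the treewidth. A saving requires weights on noncodewords that cancel.

## V. Construction of Junction Trees

### A. From Weighted Trees to Liftings

*Definition 3:* A *weighted tree* for $C$ is a tree of degree at most three with leaves $1,\ldots,n$, a finite state set $S_v$ at each node, and a complex matrix $A_{vu}$ on $S_v\times S_u$ at each edge. We require $S_i=P_{\{i\}}$ at leaf $i$, and

$$\sum_{(s_v):\ s_i=x_i\ \forall i}\ \prod_{\text{edges }vu}A_{vu}(s_v,s_u)=1_C(x)\tag{12}$$

for all $x\in\prod_iS_i$. Its size is the total number of states and nonzero matrix entries. □

The product in (12) need not give a junction tree. It may be complex, and a state may have total weight zero while some configurations through it have nonzero weight. The latter happens for the nontrivial characters at a parity check, and the definition of conditional independence forbids it. Both difficulties can be removed at the cost of a constant factor.

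*Lemma 6:* A weighted tree for $C$ of size $N$ yields a lifted junction tree for $C$ on the same tree, of size $O(N)$. The constant is absolute.

*Proof:* See Appendix B. □

### B. Algorithm to Construct a Junction Tree

We replace each constraint of the minimal realization by a sparse implementation of (10). The use of Fourier transforms at parity constraints is standard [5], [6].

*Algorithm 1:* The input is a code $C$ and a cubic tree $T$.

- For each edge of $T$, separating $I$ from $I^c$, create a node with state set $\Sigma_I$.
- Join leaf $i$ to the node of its edge by the matrix $1(\sigma_{\{i\}}(x_i)=\sigma)$.
- For each internal vertex of $T$, do the following.
  - Find the bases of Lemma 3, and choose a decomposition (4) of $M$.
  - Create a central node with states $(\ell,z,\xi)$.
  - For $j=1,2,3$, factor the matrix $U_j(\ell,\eta_j)\,1(z_j=z)\,\chi(\xi\cdot p_j)$. Use the factors of $U_j$, each tensored with an identity matrix of order $q^{g+h}$, and $h$ matrices that each Fourier transform one coordinate of $p_j$.
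  - Join the central node to the node of the $j$th incident edge by a path carrying these factors. Multiply one matrix on one of the three paths by $q^{-h}$.
- Apply Lemma 6.

*Theorem 7:* Algorithm 1 produces a lifted junction tree for $C$ of degree at most three.

a) If each $M$ is decomposed with one term per triple $(y_1,y_2,y_3)$, the size is

$$O\Big(\sum_{\pi\in T}(\tau(\pi)+1)\,q^{\tau(\pi)+1}\Big).$$

b) If Lemma 1b) is used, the size is

$$O_\epsilon\Big(\sum_{\pi\in T}q^{(1+\epsilon)w(\pi)+1}\Big).$$

In particular, an optimal $T$ gives size $O_\epsilon(n\,q^{(1+\epsilon)w(C)+1})$.

*Proof:* By (4) and (10), summing over the states of a central node and the interiors of its three paths gives $1_L$.

Root $T$ at leaf $n$. Consider an edge with state $\sigma$ and with the set $I$ of leaves below it. By Lemma 2b) and induction, the total weight below this edge is the indicator that $x_I\in P_I$ and $\sigma_I(x_I)=\sigma$. At the root, Lemma 2a) gives (12). Thus we have a weighted tree, and it remains to bound its size.

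The leaves contribute $O(nq)$. At a split, the Fourier factors on path $j$ contribute $O(h\,q^{s(I_j)+1})$, and $h\le s(I_j)\le w(\pi)\le\tau(\pi)$.

In case a), $U_j$ has one nonzero entry in each row, so the remaining contribution is $O(q^{\tau(\pi)})$. In case b), it is

$$O_\epsilon\big(q^{g+h}\operatorname{arank}(M)^{1+\epsilon}\big)=O_\epsilon\big(q^{(1+\epsilon)w(\pi)}\big).$$

Summing over the splits gives the two bounds. □

Theorems 5 and 7 show that $w(C)$ is the optimal exponent for lifted junction trees.

## VI. Complexity of Decoding

### A. Arbitrary Linear Codes

*Theorem 8:* Every $[n,k]$ linear code satisfies $w(C)\le W(n,k)+1$, and $w(C)\le W(n,k)$ if $3\mid n$. Consequently, for fixed $q$ and $\epsilon>0$, all the marginals (2) can be computed in $O(q^{(E(k/n)+\epsilon)n})$ arithmetic operations.

*Proof:* Take any cubic tree with a vertex whose three branches have at most $\lceil n/3\rceil$ leaves each. Every edge has at most $\lceil n/3\rceil$ leaves on one side. Hence every split has $s_{\max}\le\lceil n/3\rceil$, and $\tau\le\nu$ by (7). Lemma 4 gives

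$$w(\pi)\le\min\{\nu,\ (3-\omega)\lceil n/3\rceil+(\omega-2)\nu\}.$$

This proves the bounds on $w(C)$. The last assertion follows from Theorem 7b) and message passing. □

The tree in this proof does not depend on the code, and the bases of Lemma 3 are found by Gaussian elimination. No search for a good decomposition is needed.

### B. Random Linear Codes

We now show that no other choice of tree or lifting improves the exponent for a typical code. The argument also covers sparse matrices.

*Theorem 9:* Let $G$ be a $k\times n$ matrix over $\mathbb F$, with $1\le k\le n$. Suppose that its entries are independent, and that no entry takes any value with probability greater than $\theta<1$. Put $\nu=\min\{k,n-k\}$ and

$$\delta:=\Big\lceil2\sqrt{n/\log_2(1/\theta)}\Big\rceil-1.$$

With probability at least $1-2(3/8)^n$, we have

$$\operatorname{rk}(I)\ge\min\{|I|,k\}-\delta\quad\text{for every set }I\text{ of columns},\tag{13}$$

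and both the row space of $G$ and its dual satisfy

$$w\ge W(n,k)-3\delta,\qquad\kappa\ge\nu-3\delta.$$

*Proof:* Let $\Delta=\delta+1$. We claim that, for any fixed subspace $Y\subseteq\mathbb F^k$ and set $I$,

$$\dim(Y+V_I)\ge\min\{k,\ \dim Y+|I|\}-\delta\tag{14}$$

except with probability $8^{-n}$.

In a subspace of codimension at least $\Delta$, some $\Delta$ coordinates are determined by the others. A column of $G$ therefore lies in it with probability at most $\theta^\Delta$, as observed by Odlyzko [25]. Add the columns of $I$ to $Y$ one at a time. If (14) fails, the current span always has codimension at least $\Delta$, and at least $\Delta$ columns fall into it. This has probability at most $2^n\theta^{\Delta^2}\le8^{-n}$, which proves the claim.

Apply (14) with $Y=0$ to all $I$, giving (13). For every split, apply it also with $Y=V_{I_1}\cap V_{I_2}$ and $I=I_3$, conditioning on the columns outside $I_3$. There are at most $2^n+3^n$ events, so all of them hold with the stated probability. Assume that they do.

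Let $C$ be the row space, of dimension $k'\le k$. Consider any balanced split, with $I_3$ its largest part. By (13),

$$s(I_j)\ge\min\{|I_j|,k\}+\min\{n-|I_j|,k\}-k-2\delta=\min\{|I_j|,\nu\}-2\delta.\tag{15}$$

With $Y=V_{I_1}\cap V_{I_2}$, two uses of the dimension formula turn (5) into

$$\tau=\operatorname{rk}(I_1\cup I_2)-k'+\dim(Y+V_{I_3}).$$

Therefore, by (14),

$$\tau\ge\min\big\{\operatorname{rk}(I_1\cup I_2),\ \operatorname{rk}(I_1)+\operatorname{rk}(I_2)+|I_3|-k\big\}-\delta.$$

The first term in the minimum is at least $\nu-\delta$, since $|I_1\cup I_2|\ge n/2$. If $|I_1|,|I_2|\le k$, the second is at least $n-k-2\delta$. Otherwise it is at least $|I_3|-\delta\ge k-\delta$. In all cases,

$$\tau\ge\nu-3\delta.\tag{16}$$

If $|I_3|\ge\nu$, then (15) gives $w(\pi)\ge s(I_3)\ge\nu-2\delta$. If $|I_3|<\nu$, then $\bar s\ge n/3-2\delta$, and (9) and (16) give

$$w(\pi)\ge(3-\omega)\frac n3+(\omega-2)\nu-3\delta.$$

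Thus $w(\pi)\ge W(n,k)-3\delta$ for $C$, and by Lemma 4 for $C^\perp$ as well.

Finally, $\kappa(\pi)\ge\tau$ for $C$ by (6). Since $\dim(C^\perp)_I=|I|-\operatorname{rk}(I)$, the value of $\kappa(\pi)$ for $C^\perp$ is $\sum_j\operatorname{rk}(I_j)-k'$, which is also at least $\tau$. Every cubic tree has a balanced split, so the theorem follows. □

For uniform entries, $\delta<2\sqrt n$. The matrix has full rank with probability above $1/4$, and its row space is then uniform among $[n,k]$ codes. Hence all but a fraction $8(3/8)^n$ of these codes satisfy

$$W(n,k)-6\sqrt n\le w(C)\le W(n,k)+1,\qquad\kappa(C)\ge\nu-6\sqrt n.\tag{17}$$

For typical codes, then, negative atoms lower the exponent per symbol exactly when $1/3<R<2/3$.

## VII. Examples

*Example 2: Sparse Parity Checks:* Let a binary parity-check matrix have $(1-R)n$ rows and independent entries, each equal to one with probability $p\le1/2$. Let $c=p(1-R)n$ be the mean column weight. Since $\log_2(1/(1-p))\ge p$, Theorem 9 applies with $\delta\le2n/\sqrt c$. With high probability,

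$$w(C)\ge\big(E(R)-6/\sqrt c\big)n.$$

So the exponent $E(R)$ is approached by low-density parity-check codes of large constant mean column weight. □

*Example 3: Reed–Muller Codes:* The code $\mathrm{RM}(r,m)$ consists of the evaluations on $\mathbb F_2^m$ of polynomials of degree at most $r$. For $m\ge2r+1$, Kashyap and Thangaraj [9] proved that its treewidth equals the branch complexity of its best trellis, namely

$$\kappa=\sum_{j=0}^r\binom{m-2j-1}{r-j}.\tag{18}$$

With a signed measure, only the first term remains.

*Theorem 10:* Let $m\ge2$, $0\le r<m$, $n=2^m$, and $b=\binom{m-1}{r}$. Then $w(\mathrm{RM}(r,m))=b$. The marginals (2) can be computed in $O(nb\,2^b)$ operations without fast matrix multiplication.

*Proof:* For the upper bound, we use the tree of the $|u|u+v|$ construction, considered by Forney [7]. It is the complete binary tree on $\mathbb F_2^m$ with its root suppressed. At each split, $I_1$ and $I_2$ are the halves of a subcube obtained by fixing the first $j$ variables, where $1\le j\le m-1$.

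Expand each polynomial in the monomials of its last $m-j-1$ variables. This is a change of coordinates within each part of the split. It expresses the code as a direct sum of zero codes and, for each $i\ge0$, of $\binom{m-j-1}{r-i}$ copies of $\mathrm{RM}(i,j+1)$. In every summand, $I_1$ and $I_2$ are single coordinates.

Apply (7) to each summand. Its contribution to $\tau$ is at most one if $i=0$ or $i=j$, at most two if $0<i<j$, and zero if $i>j$. In each case this is at most $\binom ji$. Hence

$$\tau\le\sum_i\binom ji\binom{m-j-1}{r-i}=b.$$

Lemma 4 and Theorem 7a) give both upper bounds.

For the lower bound, let $\operatorname{wt}(i)$ be the number of ones in the binary expansion of $i$. Wei's theorem on generalized Hamming weights ([26]; see [9, App. B] for this form) states that

$$\dim C_I\le\#\{0\le i<|I|:\operatorname{wt}(i)\ge m-r\}.$$

Applying it to $I$ and $I^c$, and complementing bits in the second count, gives $s(I)\ge\phi_{r,m}(|I|)$, where

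$$\phi_{r,m}(N):=\#\{0\le i<N:\operatorname{wt}(i)\le r\}-\#\{0\le i<N:\operatorname{wt}(i)\ge m-r\}.$$

For every integer $r$, complementing bits shows that $\phi_{r,m}(N)=\phi_{r,m}(2^m-N)$. Also, $\phi_{r,m}(N)\ge\phi_{r,m-1}(N)$ for $N\le2^{m-1}$. Since $\phi_{r,0}=0$, induction gives $\phi_{r,m}(N)\ge0$ for $0\le N\le2^m$.

For $0\le N\le n/4$, counting the first $n/4$ integers separately yields

$$\phi_{r,m}(n/4+N)=\binom{m-2}{r}+\binom{m-2}{r-1}+\phi_{r-1,m-2}(N)\ge b.$$

The largest part of a balanced split has between $n/3$ and $n/2$ coordinates. Every cubic tree therefore has a split with $w(\pi)\ge s_{\max}\ge b$. □

For $r=1$, this exponent agrees with that of the known Hadamard transform decoder [27]. For the self-dual codes $\mathrm{RM}(r,2r+1)$, the ratio $w/\kappa$ tends to $3/4$. Table I lists some values.

TABLE I
OPTIMAL EXPONENTS FOR REED–MULLER CODES

| Code | $[n,k]$ | Nonnegative measure, $\kappa$ | Signed measure, $w$ |
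|---|---|---|---|
| RM(2,5) | [32,16] | 9 | 6 |
| RM(2,6) | [64,22] | 14 | 10 |
| RM(2,7) | [128,29] | 20 | 15 |
| RM(3,7) | [128,64] | 29 | 20 |
| RM(3,8) | [256,93] | 49 | 35 |

*Example 4: Reed–Solomon Codes:* All $[n,k]$ MDS codes have the same rank function, and the same treewidth $\min\{k,n-k+1\}$ [9]. The triple intersection in (5), however, is not determined by the rank function. Such intersections are studied in the theory of higher order MDS codes [28]. For cyclic Reed–Solomon codes they can be large.

*Theorem 11:* Suppose that $n=3t$ divides $q-1$ and $1\le k\le n$. Let $C$ consist of the evaluations of polynomials of degree less than $k$ on the $n$th roots of unity. Then $w(C)=\min\{\nu,n/3\}$, and Theorem 7a) attains this exponent.

*Proof:* Split the evaluation points $x$ according to the three values of $x^t$. Write each message polynomial as $\sum_{i<t}x^iQ_i(x^t)$. The $Q_i$ range independently over spaces of polynomials of bounded degree. On each part, $1,x,\ldots,x^{t-1}$ form a basis of all functions.

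In these bases, $C$ is a direct sum of $t$ codes of length three. By (7), each contributes at most one to $\tau$, so $\tau\le t$. Complete this split to a cubic tree. Every other split has two parts of total size at most $t$. Thus (7) gives $\tau\le\min\{\nu,t\}$ throughout the tree.

Conversely, the MDS property gives $s(I)=\min\{|I|,n-|I|,\nu\}$. The largest part of any balanced split therefore has $s(I)\ge\min\{\nu,t\}$. □

*Corollary 12:* The following statements are equivalent.

a) $\omega=2$.

b) The signed width of a linear code is determined by its matroid, that is, by the function $\operatorname{rk}$.

c) Almost all binary $[n,n/2]$ linear codes have lifted junction trees of size $2^{n/3+o(n)}$.

*Proof:* If $\omega=2$, Lemma 4 gives $w(\pi)=s_{\max}$, which depends only on $\operatorname{rk}$. Thus a) implies b).

For the converse, take a prime $q\ge2^{24}$ with $q\equiv1\pmod6$. Apply Theorem 9 to a uniform $3\times6$ matrix, for which $\delta=0$. Together with Theorem 8, it gives a $[6,3]$ MDS code of signed width $W(6,3)=\omega$. Theorem 11 gives another of signed width $2$. These codes have the same matroid, so b) implies a).

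Finally, a) implies c) by Theorems 7 and 8. By Theorem 5 and (17), c) implies $\omega/6\le1/3$, and hence a). □

## VIII. Conclusion

Negative atoms allow a junction tree for a linear code to be exponentially smaller than every trellis and every nonnegative junction tree. At a node of degree three, the local constraint is isomorphic to a direct sum of identical matrix products, and the asymptotic rank of this sum governs the best exponent. This gives a decoder that improves on the trellis exponent for every rate between one third and two thirds. It also gives a matching converse for random codes within the class of lifted junction trees.

The construction uses subtraction, so it does not apply to max-sum decoding, and we have not analyzed its behavior in finite precision. We also leave open the exact signed width of sparse ensembles with a fixed column weight, and whether an algorithm outside the junction tree framework can improve on $E(R)$ for arbitrary likelihoods.

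## Appendix A: Proof of Lemma 1

a) The upper bound follows from submultiplicativity of rank. For the lower bound, let $r=\operatorname{rank}(\langle D\rangle\otimes M)$ and $t=\lceil r/D\rceil$. Since $r\ge D$, we have $t\le2r/D$.

The tensor $\langle D\rangle\otimes M$ is a restriction of $\langle t\rangle\otimes\langle D\rangle$. Iterating, $\langle D\rangle\otimes M^{\otimes N}$ is a restriction of $\langle t^ND\rangle$. Hence $\operatorname{arank}(M)\le t$, and

$$\operatorname{rank}(\langle D\rangle\otimes M)\ge\tfrac12D\operatorname{arank}(M).$$

Apply this inequality to $D^N$ and $M^{\otimes N}$, take $N$th roots, and let $N\to\infty$.

b) Put $x_j=\log_2N_j$, $x=\max_jx_j$, and $\gamma=\omega(x_1,x_2,x_3)$. Then $\operatorname{arank}(M)=2^\gamma$ and $x\le\gamma$. The case $x=0$ is trivial.

Let $J=\lceil8/\epsilon\rceil$. Choose an integer $N$, depending only on $\epsilon$, such that

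$$\operatorname{rank}\langle2^{Nt_1},2^{Nt_2},2^{Nt_3}\rangle\le2^{N(\omega(t_1,t_2,t_3)+1)}$$

for all integers $0\le t_j\le J$. Now take $t_j=\lceil Jx_j/x\rceil$ and $d=\lceil x/(JN)\rceil$. Fix a shortest decomposition of the displayed tensor, with $r$ terms and coefficient matrices $B_1,B_2,B_3$. Here $r=O_\epsilon(1)$. Each $B_j$ has at most $r$ columns, because the slices of a matrix multiplication tensor in each argument are linearly independent.

Since $dNt_j\ge x_j$, the tensor $M$ is a subtensor of the $d$th Kronecker power. We may thus take $U_j$ to consist of suitable columns of $B_j^{\otimes d}$. The latter is a product of $d$ matrices of the form $I\otimes B_j\otimes I$. Each has at most $r^d$ rows, $r^d$ columns, and $r^{d+1}$ nonzero entries.

By monotonicity and subadditivity, $\omega(t_1,t_2,t_3)\le J\gamma/x+3$. Hence

$$\log_2r^d\le\Big(\frac xJ+N\Big)\big(\omega(t_1,t_2,t_3)+1\big)\le\gamma+\frac{4x}J+N(3J+1).$$

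So $r^d=O_\epsilon(2^{(1+\epsilon/2)\gamma})$. Since $d\le\gamma+1=O_\epsilon(2^{\epsilon\gamma/2})$, the claim follows. □

## Appendix B: Proof of Lemma 6

*Step 1: Real weights.* Root the tree at leaf $n$, and fix $x$. For a nonroot node $v$, let $Z_v(s)$ be the total weight below $v$, given $s_v=s$ and the values $x_i$ at the leaves. Thus $Z_i(s)=1(s=x_i)$ at a leaf, and otherwise

$$Z_v(s)=\prod_{u\text{ child of }v}\ \sum_tA_{vu}(s,t)Z_u(t).$$

Replace each state $s$ of $v$ by the states $(s,e)$, where $e$ has one bit $e_u$ for each child $u$. At the root, keep only $e=0$. Let $\Re_0$ and $\Re_1$ denote the real and imaginary parts, and let $|e|$ be the number of ones in $e$. Define

$$A'_{vu}\big((s,e),(t,e')\big):=\Re_{e_u}\big(\mathrm i^{|e'|}A_{vu}(s,t)\big).$$

These weights are real, and induction from the leaves gives

$$\sum_e\mathrm i^{|e|}Z'_v(s,e)=Z_v(s).$$

At the root, the new tree computes the real part of $1_C(x)$, which is $1_C(x)$. The leaf state sets are unchanged, and the size grows by a factor of at most 16. From now on, assume that the weights are real.

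*Step 2: Nonzero masses.* For a neighbor $u$ of $v$, define recursively

$$m_{u\to v}(s):=\sum_tA_{vu}(s,t)\,b_{u\to v}(t),\qquad b_{u\to v}(t):=\prod_{u'\ne v}m_{u'\to u}(t),$$

where $u'$ ranges over neighbors of $u$. Thus $m_{u\to v}(s)$ is the total weight of the branch through $u$, with its leaves summed over as well. We will make all of these numbers nonzero.

At a leaf $i$, the incoming value at $s$ is the number of codewords with $c_i=s$. This is nonzero because $s\in P_{\{i\}}$.

Consider an internal node $v$. The total weight of all configurations is $|C|\ne0$. Each neighbor $u$ therefore has a state $t_u$ with $b_{u\to v}(t_u)\ne0$. Replace each state $s$ of $v$ by the states $(s,e)$, now with one bit for each neighbor, and set

$$A'_{vu}\big((s,e),t\big):=\begin{cases}A_{vu}(s,t)+\lambda\,1(t=t_u),&e_u=0,\\[2pt]-\lambda\,1(t=t_u),&e_u=1.\end{cases}$$

For all states $s_u$ of the neighbors,

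$$\sum_e\prod_uA'_{vu}\big((s,e),s_u\big)=\prod_uA_{vu}(s,s_u).$$

Hence (12) is preserved. The incoming values at every node other than $v$ are preserved too, since any of them that involves $v$ includes all edges at $v$ and sums over its state.

The new incoming values at $v$ are

$$m_{u\to v}(s)+\lambda\,b_{u\to v}(t_u)\qquad\text{and}\qquad-\lambda\,b_{u\to v}(t_u).$$

All are nonzero if $\lambda$ avoids a finite set. We treat the internal nodes in this way, one at a time.

Each state set grows by a factor of at most eight. The step at $v$ changes an incident matrix with $z$ nonzero entries into one with at most $4z+8|S_v|$. Each edge is affected at most twice, so the size grows by a constant factor.

*Step 3: The lifting.* Let $\Omega'=\prod_vS_v$, and give each configuration the product of its edge weights as its measure. Let $f$ be the projection onto the leaves, and let $\mathcal F_v$ be generated by $s_v$. The first two conditions of Definition 1 follow from (12) and the construction.

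The atom $\{s_v=s\}$ has measure $\prod_um_{u\to v}(s)\ne0$. On this atom, the measure is a product over the branches at $v$. This gives the conditional independence of any two sets of nodes separated by $v$.

Finally, atoms $\{s_v=s\}$ and $\{s_u=t\}$ at adjacent nodes have joint measure zero whenever $A_{vu}(s,t)=0$. The size of the lifted junction tree is therefore at most that of the modified weighted tree. □
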